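\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fdgd}{\textsc{FDGD}}

\begin{document}

\title{The Exact Minimax Error of Corruption-Tolerant Gradient Descent for Smooth Strongly Convex Losses in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Tan studied distributed gradient descent against an adversary that spreads an $\ell_2$ corruption budget over $T$ rounds. They asked for lower bounds, and noted that the worst corruption pattern is hard to find. We address both questions for unconstrained smooth and strongly convex losses, deterministic servers, noiseless channels, and dimension at least $2T+1$. In this setting we determine the minimax squared distance to the minimizer exactly, for every horizon, positive budget and condition number $\kappa>1$. An optimal algorithm accelerates until a computable transition time and averages afterwards. An optimal adversary raises its corruption level until the same time and then holds it constant. We also determine the number of rounds needed for a small suboptimality gap, up to an additive $O(\sqrt\kappa)$. It is the sum of a contraction term and an amortization term, both with sharp constants. Against an adaptive adversary, the lower bound extends to randomized servers with bounded iterates and to channels with bounded total noise power, as the dimension tends to infinity.
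\end{abstract}

\begin{IEEEkeywords}
Distributed gradient descent, Adversarial corruptions, Minimax lower bounds, Oracle complexity, Acceleration
\end{IEEEkeywords}

\section{Introduction}

A parameter server that learns from unreliable gradients has two uses for a round of communication. It can take an aggressive step, which contracts the initial error but trusts the latest messages. Alternatively, it can average, which dilutes corrupted messages but forgets the initial point slowly.

Wang and Tan~\cite{WT} studied this conflict in a model with $m$ workers, where the corruptions are limited only by an $\ell_2$ budget $C$ over the whole horizon. For $M$-smooth and $\alpha$-strongly convex losses, they analyzed one stepsize schedule of each kind. Their algorithm \textsc{RDGD-Restart} switches from the first to the second in order to get the ``best of both worlds.'' They left open the derivation of lower bounds in terms of the budget, and they proposed a second budget that charges each worker separately. Their experiments use several proxies for the worst corruption pattern, which was unknown.

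In this paper, we find how much of both worlds a server can have. Order estimates are too coarse for this question, since splitting the rounds evenly between two schedules costs only a factor of two in the number of rounds. We therefore solve the game between the server and the adversary exactly.

\subsection{Main Contributions}
Let $\kappa=M/\alpha>1$, and let $R$ bound the initial distance to the unconstrained minimizer. Unless stated otherwise, the channels are noiseless, and the lower bounds concern deterministic servers in dimension $p\ge 2T+1$. The upper bounds hold in every dimension.
\begin{enumerate}
\item We show that the minimax squared distance to the minimizer after $T$ rounds equals
\[
\inf_{s>0}\ \frac{1}{S_T(s)}\Big(sR^2+\frac{C^2}{m^2(M-\alpha)^2}\Big),
\]
where $S_T(s)$ is given by an explicit scalar recursion (Theorem~\ref{thm:exact}). Whenever this value is below the trivial value $R^2$, it is attained by a momentum method, \fdgd.
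\item We construct a worst-case corruption pattern. Its level is nondecreasing, and is constant after the transition time of \fdgd. The minimax error is therefore unchanged if the adversary must respect the running budgets $C(t)=mt^r$, $r\le 1/2$, of~\cite{WT}. It is also unchanged under the per-worker budget proposed there.
\item For $0<\delta<\alpha R^2/2$, we show that the number of rounds needed to guarantee a suboptimality gap of $\delta$ is
\[
\frac{\ln(\alpha R^2/(2\delta))}{-2\ln(1-1/\sqrt\kappa)}+\frac{C^2}{2\alpha m^2\delta}+O(\sqrt\kappa),
\]
with an absolute implied constant (Theorem~\ref{thm:gap}). For $C(t)=mt^r$ with $r<1/2$, the minimax gap is asymptotic to $T^{2r-1}/(2\alpha)$. The corruption term in~\cite[Thm.~3]{WT} is of order $T^{r-1/2}$.
\item We show that, as $p\to\infty$, an adaptive adversary forces the same error on randomized servers with bounded iterates, even over channels with bounded total noise power (Proposition~\ref{prop:random}).
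\end{enumerate}

\subsection{Related Works}
The closest results concern \emph{exact} gradients. Drori~\cite{Drori17} found the minimax gap for smooth convex minimization. In the strongly convex case, the method ITEM of Taylor and Drori~\cite{ITEM} and the lower bound of Drori and Taylor~\cite{DT} determine the minimax distance. Drori~\cite{Drori26} recently settled the function value, and Upadhyaya \emph{et al.}~\cite{Prox} treated composite objectives. We build on~\cite{ITEM,DT}. Our upper bound uses the same interpolation inequalities as ITEM, and our coefficients reduce to those of ITEM as $s\to0$. Our hard loss is a smoothed maximum of linear functions, as in~\cite{Drori17,DT}, and is deployed by a resisting oracle~\cite{NY}. Unlike the losses in~\cite{DT}, it leaks information about many directions in each gradient. The adversary pays to hide this leakage, and the main task is to allocate the payments optimally.

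For \emph{inexact} gradients, upper bounds appear in~\cite{SLB,DGN} and, for a total corruption budget, in~\cite{Chang}. The error floor $c^2/(2\alpha)$ under a per-round bias $c$ is well known; see, e.g.,~\cite{AS}. Sangsiri and Tao~\cite{ST} study bounded perturbations of each reply in distributed convex learning. Liu and Tajbakhsh~\cite{LT} analyze optimized methods under per-round error bounds, with a lower bound for a subclass of methods. G\"urb\"uzbalaban~\cite{Gur} considers square-summable errors for momentum methods with constant parameters. He computes their $H_\infty$ gain and worst-case errors on quadratics, and bounds the gain in general. The preprint~\cite{Cheb} obtains exact optima under a shared energy budget for Chebyshev-exact methods on quadratics. These works do not give the finite-horizon minimax error over all algorithms and all smooth strongly convex losses. Our way of absorbing the corruption, by recursively completing a square, is borrowed from $H_\infty$ filtering~\cite{HSK}.

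\subsection{Outline}
Section~\ref{sec:setting} defines the minimax problem. Section~\ref{sec:upper} presents \fdgd\ and its guarantee, and Section~\ref{sec:lower} gives the matching lower bound. Section~\ref{sec:both} treats the trade-off between contraction and amortization, and the suboptimality gap. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Distributed Learning with Corrupted Gradients}
Worker $i\in[m]$ holds an $M$-smooth and $\alpha$-strongly convex loss $L_i:\mathbb R^p\to\mathbb R$, where $0<\alpha<M$. The minimizer $\theta^*$ of $L=\frac1m\sum_iL_i$ over $\mathbb R^p$ satisfies $\|\theta^*-\theta_0\|\le R$ for a known point $\theta_0$. All norms are Euclidean.

In round $t$, the server broadcasts $\theta_t\in\mathbb R^p$ and receives
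\[
\tilde g_{i,t}=\nabla L_i(\theta_t)+\varepsilon_{i,t},\qquad i\in[m].
\]
We write $\tilde g_t=\frac1m\sum_i\tilde g_{i,t}$. As in~\cite{WT}, the corruptions are deterministic vectors subject to
\begin{equation}\label{eq:budget}
\sum_{t=1}^Tc_t^2\le C^2,\qquad c_t=\Big\|\sum_{i=1}^m\varepsilon_{i,t}\Big\|.
\end{equation}
A \emph{deterministic server} chooses each broadcast, and its output $\hat\theta_T$, as an arbitrary function of the problem parameters and all messages received so far.

\begin{definition}[Minimax error and minimax gap]
Let
\[
\cD_T(R,C)=\inf\sup\|\hat\theta_T-\theta^*\|^2,\qquad \cG_T(R,C)=\inf\sup\big(L(\hat\theta_T)-L(\theta^*)\big).
\]
The infima are over deterministic servers, and the suprema are over all losses and corruptions described above.
\end{definition}

The model of~\cite{WT} also has channel noise, which we discuss after Theorems~\ref{thm:upper} and~\ref{thm:exact}, and a bounded parameter set $\Theta$ on which the losses are $K$-Lipschitz. Our lower bounds apply to that model when $\Theta$ is the ball of radius $R$ around $\theta_0$ and $K\ge2MR$. Our upper bounds use the freedom to broadcast any point, and do not cover constrained minimizers.

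\subsection{Preliminaries}
We use the abbreviations
\[
q=\frac{\alpha}{M-\alpha}=\frac1{\kappa-1},\qquad \bar C=\frac{C}{m(M-\alpha)},\qquad \ell=-2\ln\Big(1-\frac1{\sqrt\kappa}\Big)\ge\frac2{\sqrt\kappa}.
\]
In all lemmas and proofs, we translate and rescale so that $\theta_0=0$ and $M-\alpha=1$. Then $\alpha=q$, and the mean corruption $e_t=\tilde g_t-\nabla L(\theta_t)$ satisfies $\|e_t\|=c_t/m$ and $\sum_t\|e_t\|^2\le\bar C^2$.

Every convex $1$-smooth function $f$ on $\mathbb R^p$ satisfies~\cite[Thm.~2.1.5]{Nes}
\begin{equation}\label{eq:interp}
f(\theta')\ge f(\theta)+\ip{\nabla f(\theta)}{\theta'-\theta}+\tfrac12\|\nabla f(\theta')-\nabla f(\theta)\|^2 .
\end{equation}

\section{Filtered Distributed Gradient Descent}\label{sec:upper}

\subsection{The \fdgd\ Algorithm}
The algorithm has one parameter $s>0$, the weight of the initial error relative to the corruption. Starting from $S_0=s$ and $A_0=\rho_0=\nu_0=0$, define for $t\ge1$
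\begin{equation}\label{eq:rec}
\begin{aligned}
\Gamma_{t-1}&=A_{t-1}(2+2\nu_{t-1}-\rho_{t-1}),&\qquad \gamma_t&=1+\sqrt{1+\Gamma_{t-1}/S_{t-1}},\\
\omega_t&=\min\{q,\ \gamma_tS_{t-1}\},& A_t&=\omega_t+(1+\nu_{t-1})A_{t-1},\\
d_t&=1+2A_t-\rho_{t-1}A_{t-1},& \rho_t&=A_t/d_t,\\
\nu_t&=(q-\omega_t)/d_t,& S_t&=S_{t-1}+q^2-d_t\nu_t^2 .
\end{aligned}
\end{equation}
The stepsize is $\eta_t=(q-\nu_t)/S_t$. These numbers depend only on $\kappa$ and $s$, and we write $S_t(s)$ when the dependence matters.

\begin{algorithm}[h]
\caption{Filtered Distributed Gradient Descent (\fdgd)}\label{alg:fdgd}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Parameter $s>0$, and $x_0=\hat\theta_0=\theta_0$.
\FOR{$t=1,2,\dots,T$}
\STATE Broadcast $\theta_t=\frac{A_{t-1}}{A_t}x_{t-1}+\big(1-\frac{A_{t-1}}{A_t}\big)\hat\theta_{t-1}$ and compute the mean reply $\tilde g_t$.
\STATE $\Delta_t=\big(\tilde g_t+\alpha(\hat\theta_{t-1}-\theta_t)\big)/(M-\alpha)$.
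\STATE $\hat\theta_t=\hat\theta_{t-1}-\eta_t\Delta_t$ and $x_t=\theta_t-(d_t^{-1}-\nu_t\eta_t)\Delta_t$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta_T$.
\end{algorithmic}
\end{algorithm}

The minimum in~\eqref{eq:rec} divides the run into two stages. The next lemma, proved in Appendix~\ref{app:coef}, describes them.

\begin{lemma}\label{lem:coef}
The recursion is well defined, with $0<\rho_t<1$, $0\le\nu_t<q$ and $S_{t-1}<S_t\le S_{t-1}+q^2$ for $t\ge1$. Moreover:
\begin{enumerate}
\item[(a)] $\omega_t^2\le S_{t-1}(d_t-1)$ for all $t\ge1$.
\item[(b)] There is a finite \emph{transition time} $t_0\ge0$ such that $\omega_t<q$ for $t\le t_0$ and $\omega_t=q$ for $t>t_0$.
\item[(c)] For $1\le t\le t_0$, we have $\rho_t-\nu_t\le1/\gamma_t$ and
\begin{equation}\label{eq:ids}
d_t=1+\omega_t\gamma_t=\frac{1+q\gamma_t}{1+\nu_t\gamma_t},\qquad S_t=S_{t-1}(1+q\gamma_t)(1+\nu_t\gamma_t),\qquad \eta_t=\frac{\gamma_t}{1+q\gamma_t}.
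\end{equation}
Also, $2\le\gamma_t\le2\sqrt\kappa$ for $1\le t\le t_0+1$.
\item[(d)] For $1\le t\le t_0$, the ratio $\lambda_t=A_t/(\omega_t\gamma_t)$ lies in $[1/2,\,1-1/\gamma_t]$, and
\begin{equation}\label{eq:gamma}
\gamma_{t+1}(\gamma_{t+1}-2)=\eta_t^2\lambda_t\big[2+2q+\omega_t\gamma_t(2-2/\gamma_t-\lambda_t)\big]\ge(1+q)\eta_t^2 .
\end{equation}
On this range, $\gamma_t$ and $\lambda_t$ are nondecreasing and $\nu_t$ is nonincreasing.
\end{enumerate}
\end{lemma}

Up to time $t_0$, the weight $S_t$ grows geometrically. After $t_0$, we have $\nu_t=0$ and $S_t=S_{t-1}+q^2$, and Line~5 becomes
\[
S_t\hat\theta_t=S_{t-1}\hat\theta_{t-1}+q^2(\theta_t-\tilde g_t/\alpha).
\]
Thus the output averages the points $\theta_t-\tilde g_t/\alpha$ with equal weights. This is the form of the unconstrained \textsc{RDGD-SC} update of~\cite{WT} with a constant stepsize, although \fdgd\ broadcasts different points.

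\subsection{Convergence Analysis}
For vectors $z$ and $g$, let
\[
J_t(z,g)=S_{t-1}\|z\|^2-2\omega_t\ip zg+(d_t-1)\|g\|^2 .
\]
This form is nonnegative by Lemma~\ref{lem:coef}(a). The definitions of $\nu_t$ and $S_t$ give
\begin{equation}\label{eq:square}
J_t(z,g)+\|g+qz\|^2=S_t\|z\|^2+d_t\|g+\nu_tz\|^2 .
\end{equation}
Both our upper bound and our lower bound rest on this identity.

The function $f(\theta)=L(\theta)-L(\theta^*)-\frac q2\|\theta-\theta^*\|^2$ is convex and $1$-smooth, with $f(\theta^*)=0$ and $\nabla f(\theta^*)=0$. Put
\[
g_t=\nabla f(\theta_t),\qquad F_t=f(\theta_t)-\tfrac12\|g_t\|^2,\qquad z_t=\hat\theta_t-\theta^*,\qquad v_t=x_t-\theta_t+g_t+\nu_tz_t .
\]
By~\eqref{eq:interp}, $F_t\ge0$. We track the potential
\[
\Phi_0=s\|z_0\|^2,\qquad \Phi_t=2A_tF_t+S_t\|z_t\|^2+d_t\|v_t\|^2 .
\]
Its increments are bounded in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:pot}
For all $t\ge1$, $\Phi_t\le\Phi_{t-1}+\|e_t\|^2$.
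\end{lemma}

Summing over the rounds and using $\Phi_T\ge S_T\|z_T\|^2$ proves the following.

\begin{theorem}\label{thm:upper}
Let the losses be $M$-smooth and $\alpha$-strongly convex on $\mathbb R^p$. For every $s>0$, every $T\ge1$ and all corruptions, \fdgd\ satisfies
\[
\|\hat\theta_T-\theta^*\|^2\le\frac1{S_T(s)}\Big(s\|\theta_0-\theta^*\|^2+\frac{\sum_{t=1}^Tc_t^2}{m^2(M-\alpha)^2}\Big).
\]
\end{theorem}

Lemma~\ref{lem:pot} holds for any errors $e_t$, whatever their source. Suppose that both channels add noise of variance at most $\sigma^2$ per coordinate, as in~\cite{WT}. By Minkowski's inequality, the bound $(sR^2+\bar C^2)/S_T$ then holds in expectation with $C/m$ replaced by $C/m+(M+1)\sigma\sqrt{pT}$. We do not claim that this dependence on $\sigma$ is optimal.

\section{The Matching Lower Bound}\label{sec:lower}

\subsection{The Hard Instance}
Fix $s>0$ and $T\ge1$, and let $u_1,\dots,u_{T+1}$ be orthonormal. We run the coefficients~\eqref{eq:rec} backwards. Set $a_{T+1}=0$ and $y_{T+1}=u_{T+1}$, and for $j=T,\dots,1$ define
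\begin{equation}\label{eq:inst}
\begin{aligned}
b_j&=\rho_ja_{j+1}-\nu_jy_{j+1},&\qquad \xi_j&=\Big(\frac{\gamma_j^2}{\gamma_j-1}\ip{a_{j+1}-b_j}{y_{j+1}-b_j}\Big)^{1/2},\\
a_j&=b_j+(\xi_j/\gamma_j)u_j,& y_j&=y_{j+1}+\xi_ju_j .
\end{aligned}
\end{equation}
Let $y=y_1$ and $\cK=\operatorname{conv}\{a_1,\dots,a_{T+1}\}$. Every worker is given the loss
\begin{equation}\label{eq:loss}
L(\theta)=\frac q2\|\theta+y\|^2+\max_{a\in\cK}\Big\{\ip a{\theta+y}-\frac12\|a\|^2\Big\}.
\end{equation}
The maximum is convex in $\theta$, and its gradient is the Euclidean projection $\Pi_\cK(\theta+y)$, which is $1$-Lipschitz. Hence $L$ is $q$-strongly convex and $(1+q)$-smooth. Since $0\in\cK$, its minimizer is $\theta^*=-y$.

Write $\Pi_{>t}$ for the projection onto $\operatorname{span}\{u_k:k>t\}$, and similarly $\Pi_{\ge t}$, $\Pi_{\le t}$ and $\Pi_{<t}$. In round $t$, the adversary will erase the $\Pi_{>t}$ component of the gradient. We show that it can do so within the \emph{corruption levels}
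\[
\bar c_t=\|\Pi_{>t}(a_t+qy)\|=\|b_t+qy_{t+1}\| .
\]
The following four lemmas are proved in Appendices~\ref{app:geom}--\ref{app:hide}. The first concerns the geometry of $\cK$.

\begin{lemma}\label{lem:geom}
The radicands in~\eqref{eq:inst} are nonnegative, and $\ip{y-a_i}{a_{j+1}-a_j}\le0$ for all $1\le i\le j\le T$.
\end{lemma}

The second says that the bound of Theorem~\ref{thm:upper} equals one at these corruption levels.

\begin{lemma}\label{lem:tight}
$s\|y\|^2+\sum_{t=1}^T\bar c_t^2=S_T(s)$.
\end{lemma}

The third gives the shape of the corruption pattern. It also ensures that the server cannot drain the budget by returning to earlier points.

\begin{lemma}\label{lem:mono}
We have $0<\bar c_1\le\bar c_2\le\dots\le\bar c_T\le q$, and $\bar c_t=q$ for $t>t_0$.
\end{lemma}

The fourth shows that the direction $u_{T+1}$ stays hidden from every server.

\begin{lemma}\label{lem:hide}
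Let $p\ge2T+1$ and $D>0$. For every deterministic server, there are a common loss and common corruptions $\varepsilon_{i,t}=e_t$ such that $\|\theta^*\|=D\|y\|$, $\|e_t\|\le D\bar c_t$ for all $t$, and $\|\hat\theta_T-\theta^*\|\ge D$. The loss is~\eqref{eq:loss} for a suitable frame $(u_k)$, with $y$ and $\cK$ multiplied by $D$.
\end{lemma}

\subsection{The Minimax Error}
Varying $s$ and $D$ produces every nontrivial pair $(R,C)$. This gives our main result, which is proved in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:exact}
Let $0<\alpha<M$, $R,C>0$, $T\ge1$ and $p\ge2T+1$. For deterministic servers and noiseless channels,
\begin{equation}\label{eq:main}
\cD_T(R,C)=\inf_{s>0}\frac{sR^2+\bar C^2}{S_T(s)} .
\end{equation}
If $C\ge m\alpha R\sqrt T$, this value is $R^2$. Otherwise the infimum is attained at some $s<q/2$, and \fdgd\ with that parameter is minimax optimal. The value is unchanged under either or both of the following restrictions on the adversary:
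\begin{enumerate}
\item[(i)] $c_t$ in~\eqref{eq:budget} is replaced by $\sum_i\|\varepsilon_{i,t}\|$;
\item[(ii)] $\sum_{k\le t}c_k^2\le C(t)^2$ is required for every $t\le T$, where $C(t)\ge C\sqrt{t/T}$.
\end{enumerate}
\end{theorem}

Restriction (i) is the budget suggested in the conclusion of~\cite{WT}. Restriction (ii) covers $C(t)=mt^r$ with $r\le1/2$ and $C=C(T)$. By Lemma~\ref{lem:mono}, the minimax value is forced by a pattern that ramps up while \fdgd\ accelerates and is flat while it averages. Against the optimal \fdgd, this adversary uses its full level in every round, since otherwise Theorem~\ref{thm:upper} would contradict Lemma~\ref{lem:hide}. Other patterns, such as the bursts tested in~\cite{WT}, may do more harm to a particular suboptimal algorithm.

In high dimension, neither randomization nor bounded channel noise helps the server against an adaptive adversary. The proof is in Appendix~\ref{app:random}.

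\begin{proposition}\label{prop:random}
Fix $m,M,\alpha,R,C,T$ as in Theorem~\ref{thm:exact}, together with $\bar R>0$ and $\zeta\in(0,1/2)$. Let $p$ be sufficiently large. Consider a randomized server whose broadcasts and output lie within distance $\bar R$ of $\theta_0$. Let the channels add independent centered Gaussian noise of variance at most $\bar R^2/p$ per coordinate. Then there are losses and an adversary such that
\[
\mathbb P\Big(\|\hat\theta_T-\theta^*\|\ge(1-2\zeta)\sqrt{\cD_T(R,C)}\Big)\ge1-\zeta .
\]
The adversary observes the current broadcast and downlink noise, and always respects~\eqref{eq:budget}, (i) and (ii).
\end{proposition}

\section{The Price of the Best of Both Worlds}\label{sec:both}
To interpret~\eqref{eq:main}, we estimate the growth of $S_t$ and the transition time. The proof is in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
For all $s>0$ and integers $0\le k\le T$, we have $S_T(s)\le se^{\ell k}+(T-k)q^2$. Moreover,
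\[
\frac1\ell\ln\frac{q}{2s\sqrt\kappa}\le t_0\le1+\frac1\ell\ln\Big(4+\frac{11q}{s\sqrt\kappa}\Big).
\]
\end{lemma}

We can now describe all guarantees that consist of a contraction term and an amortization term.

\begin{corollary}\label{cor:pareto}
Let $p\ge2T+1$ and $\beta_1,\beta_2>0$. Some deterministic server satisfies
\[
\|\hat\theta_T-\theta^*\|^2\le\beta_1\|\theta_0-\theta^*\|^2+\beta_2\frac{\sum_tc_t^2}{m^2\alpha^2}
\]
for all $M$-smooth, $\alpha$-strongly convex losses and all corruptions if and only if $\beta_2S_T(q^2\beta_1/\beta_2)\ge q^2$. In that case,
\[
\beta_1e^{\ell k}+\beta_2(T-k)\ge1\qquad\text{for all }k\in\{0,\dots,T\}.
\]
\end{corollary}
\begin{IEEEproof}
Take $s=q^2\beta_1/\beta_2$. Sufficiency is Theorem~\ref{thm:upper}. Necessity follows from Lemma~\ref{lem:hide} with $D=1$ and Lemma~\ref{lem:tight}. The last claim follows from Lemma~\ref{lem:growth}.
\end{IEEEproof}

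Thus a server that contracts by much more than $e^{-\ell k}$ can amortize the corruption over only about $T-k$ rounds.

To control the suboptimality gap, we follow \fdgd\ with a standard accelerated scheme of the type in~\cite{GL}, with capped weights. The result is Algorithm~\ref{alg:gap}, which does not use the value of $C$.

\begin{algorithm}[h]
\caption{\fdgd\ with a Restart for the Suboptimality Gap}\label{alg:gap}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Target gap $\delta$, $s=2\sqrt\kappa\,q^2\delta/(\alpha R^2)$, $B=\lceil\sqrt\kappa\rceil$, $w_k=\min\{1,k/B\}$, $W_k=\sum_{j=1}^kw_j$.
\STATE \textbf{Stage 1:} Run \fdgd\ for $t_0+2B$ rounds, and let $\bar\theta_0=\phi_0$ be its output.
\STATE \textbf{Stage 2:} In the $k$-th remaining round, broadcast $\theta_k=(W_{k-1}\bar\theta_{k-1}+w_k\phi_{k-1})/W_k$, receive $\tilde g_k$, and set
\begin{align*}
\phi_k&=\argmin_{u}\Big\{w_k\Big(\ip{\tilde g_k}u+\frac\alpha2\|u-\theta_k\|^2\Big)+\alpha B\|u-\phi_{k-1}\|^2\Big\},\\
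\bar\theta_k&=(W_{k-1}\bar\theta_{k-1}+w_k\phi_k)/W_k .
\end{align*}
\STATE \textbf{Output:} The last $\bar\theta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gap}
Let $C>0$ and $0<\delta<\alpha R^2/2$, and put
\[
T_\delta=\frac1\ell\ln\frac{\alpha R^2}{2\delta}+\frac{C^2}{2\alpha m^2\delta}.
\]
If $p\ge2T+1$ and $\cG_T(R,C)\le\delta$, then $T>T_\delta-1$. Conversely, if $T\ge T_\delta+8\sqrt\kappa$, then Algorithm~\ref{alg:gap} has suboptimality gap at most $\delta$, in every dimension.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Its lower bound comes from Theorem~\ref{thm:exact}, so it also holds under restrictions (i) and (ii). We now specialize to the budgets used for \textsc{RDGD-Restart}.

\begin{corollary}
Fix $M,\alpha,R$ and $r\in(0,1/2)$, and let $C(t)=mt^r$. As $T\to\infty$ with $p\ge2T+1$,
\[
\cG_T(R,C(T))=\frac{T^{2r}}{2\alpha\big(T-\frac{1-2r}{\ell}\ln T+O(1)\big)} .
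\]
\end{corollary}
\begin{IEEEproof}
For $\delta=T^{2r}/(2\alpha\tau)$, we have $T_\delta=\tau+\ell^{-1}\ln(\alpha^2R^2\tau T^{-2r})$. The equations $T_\delta=T+1$ and $T_\delta=T-8\sqrt\kappa$ both have solutions $\tau=T-\frac{1-2r}\ell\ln T+O(1)$. Apply Theorem~\ref{thm:gap} to each.
\end{IEEEproof}

For comparison, at $\sigma=0$ the bound in~\cite[Thm.~3]{WT}, which also covers constrained minimizers, contains a corruption term of order $T^{r-1/2}$ and the constant $K^2/(2\alpha)$. The transition time there does not depend on $T$. By Lemma~\ref{lem:growth}, the transition time of Algorithm~\ref{alg:gap} at the above accuracy is $\frac{1-2r}{\ell}\ln T+O(1)$.

\section{Examples}\label{sec:examples}

\subsection{One Round}
Here $S_1=s(1+2q)^2/(1+4s)$ for $s\le q/2$, and $S_1=s+q^2$ otherwise. For $C\le m\alpha R$, the best parameter is $s=\bar C/(2R)$, and
\[
\sqrt{\cD_1(R,C)}=\frac{(M-\alpha)R+2C/m}{M+\alpha}.
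\]
So the stepsize $2/(M+\alpha)$ remains optimal until the corruption is large enough to make the reply useless.

\subsection{A Ramp and a Plateau}
Let $M=2$, $\alpha=1$ and $s=0.02$. Then $t_0=2$, $S_1=1/6$, $S_2\approx0.9790$ and $\|y\|^2\approx23.366$. The corruption levels are approximately $0.192,\ 0.689,\ 1,\ 1,\dots$. For every $T\ge2$, the minimax error equals one at $R^2=\|y\|^2$ and $(C/m)^2=\sum_t\bar c_t^2\approx T-1.488$.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax distance to the minimizer in the corruption model of~\cite{WT}, for unconstrained smooth strongly convex losses, deterministic servers and noiseless channels in high dimension. One recursion, read forwards, defines an optimal algorithm. Read backwards, it defines a worst-case loss and corruption pattern. The result confirms the idea behind \textsc{RDGD-Restart}: a single transition from contraction to averaging is optimal.

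Several questions are not settled here. For the suboptimality gap, our bounds on the number of rounds differ by $O(\sqrt\kappa)$. We have also not determined the exact value for constrained problems, for losses that are only convex, or in low dimension.

\appendices

\section{Proof of Lemma~\ref{lem:coef}}\label{app:coef}
\begin{IEEEproof}
We argue by induction, assuming $S_{t-1}>0$, $A_{t-1},\nu_{t-1}\ge0$ and $0\le\rho_{t-1}<1$. Then $\Gamma_{t-1}\ge0$, $\gamma_t\ge2$, $\omega_t>0$ and $d_t>A_t+1$. Hence $0<\rho_t<1$ and $0\le\nu_t<q$.

We have $d_t-1=2\omega_t+\Gamma_{t-1}$, and $\gamma_tS_{t-1}$ is the positive root of $\omega^2=S_{t-1}(2\omega+\Gamma_{t-1})$. This proves (a).

If $\omega_t=q$, then $S_t=S_{t-1}+q^2$. If $\omega_t<q$, then (a) is an equality, so $d_t=1+\omega_t\gamma_t$. Direct expansion then gives
\begin{gather*}
d_t(1+\nu_t\gamma_t)=1+q\gamma_t,\qquad d_t(q-\nu_t)=\omega_t(1+q\gamma_t),\\
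d_tS_t=(S_{t-1}+q^2)(1+S_{t-1}\gamma_t^2)-(q-S_{t-1}\gamma_t)^2=S_{t-1}(1+q\gamma_t)^2 .
\end{gather*}
These identities give~\eqref{eq:ids}. In both cases $S_{t-1}<S_t\le S_{t-1}+q^2$.

\emph{(b)} While $\omega_t<q$, we have $S_t\ge(1+2q)S_{t-1}$, so $\omega_t=q$ eventually. Suppose that $\omega_t=q$, and put $x=d_t-1>0$. By (a), $S_t=S_{t-1}+q^2\ge q^2(1+x)/x$. Since $x/2\le A_t\le d_t$ and $\nu_t=0$,
\[
\Gamma_t=2A_t-\frac{A_t^2}{d_t}\ge x-\frac{x^2}{4(1+x)}\ge\frac x{1+x}.
\]
Hence $(\gamma_{t+1}S_t)^2\ge S_t\Gamma_t\ge q^2$, and so $\omega_{t+1}=q$.

\emph{(c)} We claim that $q(1+\nu_t)A_t\le S_t$ for $0\le t\le t_0$. This holds at $t=0$. If it holds at $t-1$, then
\begin{equation}\label{eq:qA}
qA_t\le q\omega_t+S_{t-1}=S_{t-1}(1+q\gamma_t),
\end{equation}
and~\eqref{eq:ids} gives it at $t$.

Multiplying~\eqref{eq:qA} by $\gamma_t/q$ and using $\omega_t<q$, we get $\gamma_tA_t\le1+q\gamma_t=d_t(1+\nu_t\gamma_t)$. This is $\rho_t-\nu_t\le1/\gamma_t$. The claim also gives $\Gamma_t/S_t\le2/q$, so $\gamma_{t+1}\le1+\sqrt{2\kappa-1}\le2\sqrt\kappa$.

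\emph{(d)} From $2A_t=\omega_t\gamma_t+\rho_{t-1}A_{t-1}$ and $\Gamma_{t-1}=\omega_t(\gamma_t-2)$, we obtain
\begin{equation}\label{eq:lam}
2\lambda_t=1+\Big(1-\frac2{\gamma_t}\Big)\frac{\rho_{t-1}}{2+2\nu_{t-1}-\rho_{t-1}},\qquad \rho_t=\frac{\lambda_t\omega_t\gamma_t}{1+\omega_t\gamma_t},\qquad \nu_t=\frac{q-\omega_t}{1+\omega_t\gamma_t}.
\end{equation}
The first formula gives $1/2\le\lambda_t\le1-1/\gamma_t$. Next,
\[
\gamma_{t+1}(\gamma_{t+1}-2)=\frac{\Gamma_t}{S_t}=\frac{A_t(2d_t+2q-2\omega_t-A_t)}{S_{t-1}(1+q\gamma_t)^2},
\]
which gives~\eqref{eq:gamma}.

The middle expression in~\eqref{eq:gamma} is a function of $(\omega_t,\gamma_t,\lambda_t)$. It is nondecreasing in each variable on the region $\omega>0$, $1/2\le\lambda\le1-1/\gamma$. Two ordered points of this region can be joined within it by increasing $\gamma$ first.

We show by induction that the triple $(\omega_t,\gamma_t,\lambda_t)$ is coordinatewise nondecreasing for $t\le t_0$. The first step holds because $\gamma_1=2$, $\lambda_1=1/2$ and $S_1>S_0$. Suppose that the triple at $t$ dominates the triple at $t-1$, where $2\le t\le t_0$. Then $\gamma_{t+1}\ge\gamma_t$ by~\eqref{eq:gamma}, and $\rho_t\ge\rho_{t-1}$ and $\nu_t\le\nu_{t-1}$ by~\eqref{eq:lam}. If $t<t_0$, it follows that $\lambda_{t+1}\ge\lambda_t$ and $\omega_{t+1}=\gamma_{t+1}S_t\ge\omega_t$.
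\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
\begin{IEEEproof}
Applying~\eqref{eq:interp} at $\theta=\theta_t$, with $\theta'=\theta^*$ and with $\theta'=\theta_{t-1}$, gives
\[
F_t\le\ip{g_t}{\theta_t-g_t-\theta^*},\qquad F_t-F_{t-1}\le\ip{g_t}{\theta_t-g_t-\theta_{t-1}+g_{t-1}} .
\]
Add these with the weights $A_t-A_{t-1}=\omega_t+\nu_{t-1}A_{t-1}$ and $A_{t-1}$. For $t=1$, the second inequality and the terms involving $v_0$ below are absent. Line~3 of Algorithm~\ref{alg:fdgd} and the identity $\theta_{t-1}-g_{t-1}=x_{t-1}+\nu_{t-1}z_{t-1}-v_{t-1}$ give
\[
A_tF_t-A_{t-1}F_{t-1}\le\ip{g_t}{\omega_tz_{t-1}+A_{t-1}v_{t-1}-A_tg_t}.
\]
Since $2A_{t-1}\ip{g_t}{v_{t-1}}\le d_{t-1}\|v_{t-1}\|^2+\rho_{t-1}A_{t-1}\|g_t\|^2$, we obtain
\begin{equation}\label{eq:predict}
2A_tF_t+J_t(z_{t-1},g_t)\le\Phi_{t-1}.
\end{equation}

Write $g+qz=(g+\nu_tz)+S_t\eta_tz$. By~\eqref{eq:square}, for all $z$ and $g$,
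\[
J_t(z,g)+\|g+qz-\Delta_t\|^2=S_t\|z-\eta_t\Delta_t\|^2+d_t\|g+\nu_tz-\Delta_t/d_t\|^2+k_t,
\]
where $k_t$ does not depend on $(z,g)$. The left side is nonnegative and both squares on the right can vanish simultaneously, so $k_t\ge0$.

Now take $(z,g)=(z_{t-1},g_t)$. Line~4 gives $\Delta_t=g_t+qz_{t-1}+e_t$, and by Line~5 the two vectors on the right are $z_t$ and $v_t$. Hence
\[
S_t\|z_t\|^2+d_t\|v_t\|^2\le J_t(z_{t-1},g_t)+\|e_t\|^2 .
\]
Combining this with~\eqref{eq:predict} proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
\begin{IEEEproof}
Let $n=\min\{T,t_0\}$. For $n<j\le T$ we have $\nu_j=0$, so downward induction gives
\begin{equation}\label{eq:late}
a_j=b_j=0,\qquad \xi_j=0,\qquad y_j=u_{T+1},\qquad \bar c_j=q .
\end{equation}
Put $Y_j=\|y_j\|^2$, $P_j=\ip{a_j}{y_j}$ and $N_j=\|a_j\|^2$. We show by downward induction that $\xi_j$ is real and $N_j\le P_j$. By the Cauchy--Schwarz inequality, the latter implies $P_j\le Y_j$.

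Fix $j\le n$, drop the subscript $j$ from $\gamma,\rho,\nu,\xi$, and set
\begin{align*}
X&=\ip{a_{j+1}-b_j}{y_{j+1}}=(1-\rho)P_{j+1}+\nu Y_{j+1},\\
Z&=\ip{a_{j+1}-b_j}{a_{j+1}}=(1-\rho)N_{j+1}+\nu P_{j+1}.
\end{align*}
The induction hypothesis gives $0\le Z\le X$. Since $y_{j+1}-b_j=(1+\nu)y_{j+1}-\rho a_{j+1}$, the inner product in~\eqref{eq:inst} equals $(1+\nu)X-\rho Z\ge0$. Using $\rho-\nu\le1/\gamma$, we get
\begin{equation}\label{eq:xi}
\Big(1-\frac1\gamma\Big)X\le\frac{\gamma-1}{\gamma^2}\,\xi^2\le(1+\nu)X .
\end{equation}
The definition of $\xi$ is equivalent to
\begin{equation}\label{eq:orth}
\ip{y_j-a_j}{a_j-a_{j+1}}=0 .
\end{equation}
Therefore
\begin{equation}\label{eq:PN}
P_j-N_j=\ip{a_{j+1}}{y_j-a_j}=(1+\nu)P_{j+1}-\rho N_{j+1}\ge0,
\end{equation}
which completes the induction. Relations~\eqref{eq:orth} and~\eqref{eq:PN} hold trivially for $j>n$.

For $j\le n$ we also have $P_j-P_{j+1}=\xi^2/\gamma-X$. Thus~\eqref{eq:xi} yields
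\begin{equation}\label{eq:dP}
0\le P_j-P_{j+1}\le\tau_j\xi_j^2,\qquad \tau_j=\frac{1+\nu_j\gamma_j}{\gamma_j^2(1+\nu_j)} .
\end{equation}

Finally, let $i\le j$. For $i<j$, we have $\Pi_{\ge j}a_i=\rho_i\Pi_{\ge j}a_{i+1}-\nu_iy_j$. It follows that $\Pi_{\ge j}a_i=\pi a_j-\chi y_j$ for some $\pi\in[0,1]$ and $\chi\ge0$. Hence
\[
\Pi_{\ge j}(y-a_i)=\pi(y_j-a_j)+(1-\pi+\chi)y_j .
\]
By~\eqref{eq:late}, \eqref{eq:orth} and~\eqref{eq:dP}, $\ip{y-a_i}{a_{j+1}-a_j}=(1-\pi+\chi)(P_{j+1}-P_j)\le0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:tight}}\label{app:tight}
\begin{IEEEproof}
In the notation of Appendix~\ref{app:geom}, let
\[
\Psi_j=S_jY_{j+1}+2(1+\nu_j)A_jP_{j+1}-\rho_jA_jN_{j+1}.
\]
Then $\Psi_0=s\|y\|^2$ and $\Psi_T=S_T$. The definitions of $A_j$ and $d_j$ give
\[
\Psi_{j-1}=2A_j(P_j-N_j)+J_j(y_j,a_j).
\]
The coordinate $u_j$ contributes $\xi_j^2\big(S_{j-1}-2\omega_j/\gamma_j+(d_j-1)/\gamma_j^2\big)$ to $J_j(y_j,a_j)$. This is zero, by~\eqref{eq:ids} if $j\le t_0$ and by~\eqref{eq:late} otherwise. So $J_j(y_j,a_j)=J_j(y_{j+1},b_j)$.

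Now use~\eqref{eq:square}, the relation $b_j+\nu_jy_{j+1}=\rho_ja_{j+1}$, and~\eqref{eq:PN}:
\[
\Psi_{j-1}+\bar c_j^2=2A_j(P_j-N_j)+S_jY_{j+1}+\rho_jA_jN_{j+1}=\Psi_j .
\]
Summing over $j$ proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
\begin{IEEEproof}
We keep the notation of Appendix~\ref{app:geom}. For $j\le n$, let $h_j=\rho_j/(q-\nu_j)$. By~\eqref{eq:ids}, $h_j=\lambda_j\eta_j$, which is nondecreasing by Lemma~\ref{lem:coef}(d). We have
\[
\bar c_j=(q-\nu_j)\|y_{j+1}+h_ja_{j+1}\|,
\]
and this is positive because $P_{j+1}\ge0$. If $n\ge1$, then $\bar c_n=q-\nu_n\le q$. In view of~\eqref{eq:late}, it remains to prove $\bar c_{j-1}\le\bar c_j$ for $2\le j\le n$.

Write $\gamma=\gamma_j$, which exceeds $2$ by~\eqref{eq:gamma}. Put $x=\nu_j\gamma_j$, $h=h_{j-1}$ and $Q_i=Y_i+2hP_i+h^2N_i$. Then
\begin{equation}\label{eq:cQ}
\bar c_{j-1}^2=(q-\nu_{j-1})^2Q_j,\qquad \bar c_j^2\ge(q-\nu_j)^2Q_{j+1}.
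\end{equation}
We have $q-\nu_{j-1}=\eta_{j-1}S_{j-1}$ and $q-\nu_j=\gamma(1+x)S_{j-1}$. By~\eqref{eq:gamma}, $\eta_{j-1}^2\le\gamma(\gamma-2)$. Hence
\begin{equation}\label{eq:ratio}
\Big(\frac{q-\nu_j}{q-\nu_{j-1}}\Big)^2\ge(1+x)^2\frac\gamma{\gamma-2}.
\end{equation}
We bound $Q_j/Q_{j+1}$ by the same quantity, in two steps.

First we bound $\xi_j$. The number $\tau_k$ is the average of $\gamma_k^{-2}$ and $\gamma_k^{-1}$ with weights proportional to $1$ and $\nu_k$. By Lemma~\ref{lem:coef}(d), it is nonincreasing for $k\le n$. Summing~\eqref{eq:dP} over $j<k\le n$ gives $P_{j+1}\le\tau_jY_{j+1}$, so $X\le(\tau_j+\nu_j)Y_{j+1}$. By~\eqref{eq:xi},
\begin{equation}\label{eq:xiY}
\frac{\xi_j^2}{Y_{j+1}}\le\frac{1+x+x(\gamma+x)}{\gamma-1}=x+\frac{(1+x)^2}{\gamma-1}.
\end{equation}

Next we bound $Q_j-Q_{j+1}$. By~\eqref{eq:dP}, $P_j-P_{j+1}\le(1+x)\xi_j^2/\gamma^2$. By~\eqref{eq:orth} and $\|a_j-a_{j+1}\|\ge\xi_j/\gamma$,
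\[
N_j-N_{j+1}=2(P_j-P_{j+1})-\|a_j-a_{j+1}\|^2\le(1+2x)\xi_j^2/\gamma^2 .
\]
Moreover, $h(1+x)\le h_j(1+q\gamma)=\lambda_j\gamma\le\gamma-1$. Therefore
\[
Q_j-Q_{j+1}\le\xi_j^2\Big(1+\frac{2h(1+x)+h^2(1+x)^2}{\gamma^2}\Big)\le2\xi_j^2 .
\]
Since $Q_{j+1}\ge Y_{j+1}$, inequality~\eqref{eq:xiY} now gives
\[
\frac{Q_j}{Q_{j+1}}\le1+2x+\frac{2(1+x)^2}{\gamma-1}\le(1+x)^2\frac{\gamma+1}{\gamma-1}\le(1+x)^2\frac\gamma{\gamma-2}.
\]
Together with~\eqref{eq:cQ} and~\eqref{eq:ratio}, this shows that $\bar c_{j-1}\le\bar c_j$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
\begin{IEEEproof}
By homogeneity, we may take $D=1$. We first prove that, for $t\le T$,
\begin{equation}\label{eq:chain}
\Pi_{\ge t}\theta=0\quad\Longrightarrow\quad\big\|\Pi_{>t}\big(\Pi_\cK(\theta+y)+qy\big)\big\|\le\bar c_t .
\end{equation}
Let $a$ be the projection of $\theta+y$ onto $\operatorname{conv}\{a_1,\dots,a_t\}$. Then $\ip{\theta+y-a}{a_k-a}\le0$ for $k\le t$. For $j\ge t$, the vector $a_{j+1}-a_j$ is orthogonal to $\theta$, so Lemma~\ref{lem:geom} gives $\ip{\theta+y-a}{a_{j+1}-a_j}\le0$. Summing over $j$ shows that $\ip{\theta+y-a}{a_k-a}\le0$ for $k>t$ as well. Thus $a=\Pi_\cK(\theta+y)$.

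For $i\le t$, Lemma~\ref{lem:mono} gives
\[
\|\Pi_{>t}(a_i+qy)\|\le\|\Pi_{>i}(a_i+qy)\|=\bar c_i\le\bar c_t .
\]
Since $a$ is a convex combination of $a_1,\dots,a_t$, \eqref{eq:chain} follows.

We now choose the frame while simulating the server. The coordinates of $y$ and the $a_j$ in the frame are fixed in advance. When the server broadcasts $\theta_t$, choose a unit vector $u_t$ orthogonal to $\theta_1,\dots,\theta_t$ and $u_1,\dots,u_{t-1}$. Let every worker reply
\[
q\theta_t+\Pi_{\le t}\big(\Pi_\cK(\Pi_{<t}\theta_t+y)+qy\big).
\]
The frame coordinates of the inner projection depend only on $\ip{\theta_t}{u_k}$ for $k<t$. So this reply is determined by $\theta_t$ and $u_1,\dots,u_t$.

After round $T$, choose a unit vector $u_{T+1}$ orthogonal to $\theta_1,\dots,\theta_T$ and $u_1,\dots,u_T$, with $\ip{\hat\theta_T}{u_{T+1}}\ge0$. This is possible because $p\ge2T+1$.

For the completed frame, $\Pi_{\ge t}\theta_t=0$. The map $\Pi_\cK$ ignores components orthogonal to the frame, so the reply in round $t$ equals $\nabla L(\theta_t)+e_t$ with
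\[
e_t=-\Pi_{>t}\big(\Pi_\cK(\theta_t+y)+qy\big).
\]
By~\eqref{eq:chain}, $\|e_t\|\le\bar c_t$. On this fixed loss and these fixed corruptions, the server reproduces the simulated run. Finally, $\|\hat\theta_T-\theta^*\|\ge\ip{\hat\theta_T+y}{u_{T+1}}\ge1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{IEEEproof}
Theorem~\ref{thm:upper} shows that $\cD_T$ is at most the infimum in~\eqref{eq:main}. For the converse, let
\[
\varphi(s)=\frac{\sum_t\bar c_t^2}{\|y\|^2}.
\]
This is continuous in $s$, because all operations in~\eqref{eq:rec} and~\eqref{eq:inst} are continuous. For $s\ge q/2$, we have $t_0=0$, $S_T=s+Tq^2$, $\|y\|=1$ and $\varphi(s)=Tq^2$.

By Lemma~\ref{lem:coef}(c), $S_t\le s(1+2q\sqrt\kappa)^{2t}$ for $t\le t_0$, and $q\le2\sqrt\kappa\,S_{t_0}$. So $t_0\ge T$ for small $s$, and $S_T(s)\to0$ as $s\to0$. Lemma~\ref{lem:tight} and $\|y\|\ge1$ give $\varphi(s)\le S_T(s)$, so $\varphi(s)\to0$ too.

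Suppose that $C<m\alpha R\sqrt T$, that is, $\bar C^2<Tq^2R^2$. Choose $s\in(0,q/2)$ with $\varphi(s)=\bar C^2/R^2$, and apply Lemma~\ref{lem:hide} with $D=R/\|y\|$. The resulting instance has $\|\theta^*\|=R$ and $\sum_tD^2\bar c_t^2=\bar C^2$. By Lemma~\ref{lem:tight},
\[
\cD_T(R,C)\ge D^2=\frac{sR^2+\bar C^2}{S_T(s)} .
\]
This proves~\eqref{eq:main} and shows that the infimum is attained at $s$.

If $\bar C^2\ge Tq^2R^2$, take $s=q/2$ and $D=R$ to get $\cD_T\ge R^2$. The ratio in~\eqref{eq:main} tends to $R^2$ as $s\to\infty$, so both sides equal $R^2$.

In these instances all workers receive the same corruption, so (i) holds. The levels $D\bar c_t$ are nondecreasing, so $\sum_{k\le t}D^2\bar c_k^2\le(t/T)\bar C^2$, and (ii) holds.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}
\begin{IEEEproof}
Take $s$ and $D=\sqrt{\cD_T(R,C)}$ from Appendix~\ref{app:exact}, and multiply $y$ and $\cK$ by $(1-\zeta)D$. Draw the frame uniformly at random. Let $\Xi$ collect the server's random seed and all channel noises; it is independent of the frame. Let $v_t^{(i)}$ be the downlink noise of worker $i$.

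Consider first an ideal run, in which worker $i$ transmits
\[
q(\theta_t+v_t^{(i)})+\Pi_{\le t}\big(\Pi_\cK(\Pi_{<t}\theta_t+y)+qy\big)
\]
regardless of the cost. Its true gradient is $q(\theta_t+v_t^{(i)})+\Pi_\cK(\theta_t+v_t^{(i)}+y)+qy$. By~\eqref{eq:chain} and the nonexpansiveness of $\Pi_\cK$,
\[
\|\varepsilon_{i,t}\|\le(1-\zeta)D\bar c_t+\|\Pi_{\ge t}\theta_t\|+\|\Pi_{\ge1}v_t^{(i)}\| .
\]
In the ideal run, $\theta_t$ is a function of $(\Xi,u_1,\dots,u_{t-1})$, and $\hat\theta_T$ is a function of $(\Xi,u_1,\dots,u_T)$. Given these variables, each later frame vector is uniform on the unit sphere of a subspace of dimension at least $p-T$. So each of
\[
\|\Pi_{\ge t}\theta_t\|^2,\qquad\|\Pi_{\ge1}v_t^{(i)}\|^2,\qquad\ip{\hat\theta_T}{u_{T+1}}^2
\]
has expectation at most $(T+1)\bar R^2/(p-T)$.

Recall that $\bar c_t>0$. By Markov's inequality and a union bound, for large $p$ the following event has probability at least $1-\zeta$: $\|\varepsilon_{i,t}\|\le D\bar c_t$ for all $i$ and $t$, and $|\ip{\hat\theta_T}{u_{T+1}}|\le\zeta D$. On this event, $\|\hat\theta_T-\theta^*\|\ge(1-2\zeta)D$.

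The actual adversary follows the ideal run, but stops corrupting as soon as it would need some $\|\varepsilon_{i,t}\|>D\bar c_t$. It always respects the budgets, and the two runs agree on the above event. By averaging, some fixed frame achieves the stated probability.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\begin{IEEEproof}
We compare with the coefficients of ITEM~\cite{ITEM}. Define $\gamma^0_t\ge2$ and $I_t$ by $\gamma_1^0=2$, $I_0=1$ and
\[
\gamma^0_{t+1}(\gamma^0_{t+1}-2)=(1+q)\Big(\frac{\gamma^0_t}{1+q\gamma^0_t}\Big)^2,\qquad I_t=I_{t-1}(1+q\gamma^0_t)^2 .
\]
The identity $(1+q\gamma)^2-q(1+q)\gamma^2=1-q\gamma(\gamma-2)$ gives $q\gamma^0_{t+1}(\gamma^0_{t+1}-2)=1-1/I_t$ by induction. Hence
\begin{equation}\label{eq:g0}
\sqrt{\kappa(1-1/I_t)}\le\gamma^0_{t+1}-1\le\sqrt\kappa .
\end{equation}
We have $1+q+q\sqrt\kappa=e^{\ell/2}$ and $1+q-q\sqrt\kappa=(1+q)e^{-\ell/2}\ge e^{-\ell/2}$. The upper bound in~\eqref{eq:g0} gives $I_t\le e^{\ell t}$. The lower bound gives
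\[
\sqrt{I_{t+1}}\ge(1+q)\sqrt{I_t}+q\sqrt\kappa\sqrt{I_t-1},
\]
so $\sqrt{I_t}\ge\cosh(\ell t/2)$ by induction. Thus $e^{\ell t}/4\le I_t\le e^{\ell t}$.

\emph{Growth of $S_k$.} Let $k\ge1$ and $s'\le s$. Run \fdgd\ with parameter $s$ on the instance of Lemma~\ref{lem:hide} built for the parameter $s'$, the horizon $k$ and $D=1$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:tight} give
\[
S_k(s)\le s\|y\|^2+\sum_t\bar c_t^2\le\frac s{s'}S_k(s').
\]
Let $s'\to0$. As in Appendix~\ref{app:exact}, eventually $t_0\ge k$, and $\omega_t\to0$ for $t\le k$. By~\eqref{eq:lam} and~\eqref{eq:gamma}, $\rho_t\to0$, $\nu_t\to q$, $\lambda_t\to1/2$ and $\gamma_t\to\gamma_t^0$. So $S_k(s')/s'\to I_k$, and $S_k(s)\le se^{\ell k}$. The first claim follows, since $S_t\le S_{t-1}+q^2$.

\emph{Transition time.} The lower bound follows from $q\le\gamma_{t_0+1}S_{t_0}\le2\sqrt\kappa\,se^{\ell t_0}$.

For the upper bound, assume $t_0\ge1$ and put $t=t_0-1$. By~\eqref{eq:gamma} and induction, $\gamma_k\ge\gamma_k^0$ for $k\le t_0$. By~\eqref{eq:ids}, $S_k-S_{k-1}\ge q\omega_k$ on this range, so
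\[
\sum_{k\le t}\omega_k\gamma_k\le\gamma_{t_0}S_t/q<1 .
\]
Hence $\prod_{k\le t}d_k\le e$, and $S_t=s\prod_{k\le t}(1+q\gamma_k)^2/d_k\ge sI_t/e$. By~\eqref{eq:g0},
\[
q>\gamma_{t_0}S_t\ge\frac{s\sqrt\kappa}{e}(I_t-1).
\]
Therefore $e^{\ell t}\le4I_t\le4+11q/(s\sqrt\kappa)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
\begin{IEEEproof}
Put $D^2=2\delta/\alpha<R^2$ and $\Lambda=\ell^{-1}\ln(R^2/D^2)$, so that $T_\delta=\Lambda+\bar C^2/(qD)^2$.

\emph{Lower bound.} If $\cG_T\le\delta$, then strong convexity gives $\cD_T\le D^2<R^2$. By Theorem~\ref{thm:exact}, there is an $s>0$ with
\[
sR^2+\bar C^2\le D^2S_T(s).
\]
Lemma~\ref{lem:growth} with $k=T$ shows that $T\ge\Lambda$. With $k=\lfloor\Lambda\rfloor$, it then gives $\bar C^2\le(T-k)q^2D^2$. Hence $T>T_\delta-1$.

\emph{Upper bound.} We index the rounds of Stage~2 by $k$. The weights satisfy $w_k^2/W_k\le2/B$, and $M/B\le\alpha B$. Since $\bar\theta_k-\theta_k=(w_k/W_k)(\phi_k-\phi_{k-1})$, smoothness and convexity give
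\[
W_kL(\bar\theta_k)\le W_{k-1}L(\bar\theta_{k-1})+w_k\big(L(\theta_k)+\ip{\nabla L(\theta_k)}{\phi_k-\theta_k}\big)+\alpha B\|\phi_k-\phi_{k-1}\|^2 .
\]
The objective that defines $\phi_k$ is $\alpha(w_k+2B)$-strongly convex. Comparing its values at $\phi_k$ and $\theta^*$ gives
\begin{multline*}
w_k\ip{\tilde g_k}{\phi_k-\theta^*}+\alpha B\|\phi_k-\phi_{k-1}\|^2\\
\le\frac{\alpha w_k}2\|\theta^*-\theta_k\|^2+\alpha B\|\phi_{k-1}-\theta^*\|^2-\Big(\frac{\alpha w_k}2+\alpha B\Big)\|\phi_k-\theta^*\|^2 .
\end{multline*}
Let $V_k=W_k(L(\bar\theta_k)-L(\theta^*))+\alpha B\|\phi_k-\theta^*\|^2$. Add the two inequalities, and use the strong convexity of $L$ between $\theta_k$ and $\theta^*$. Since $w_k\le1$,
\[
V_k-V_{k-1}\le-w_k\ip{e_k}{\phi_k-\theta^*}-\frac{\alpha w_k}2\|\phi_k-\theta^*\|^2\le\frac{\|e_k\|^2}{2\alpha}.
\]

Recall that $\alpha=q$ in our normalization. Since $S_{t_0+2B}\ge2Bq^2$, Theorem~\ref{thm:upper} bounds $2qV_0$ by $sR^2$ plus the sum of $\|e_t\|^2$ over Stage~1. So after $k=T-t_0-2B$ rounds of Stage~2,
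\begin{equation}\label{eq:final}
W_k\big(L(\bar\theta_k)-L(\theta^*)\big)\le\frac{sR^2+\bar C^2}{2q}=\delta\big(\sqrt\kappa+T_\delta-\Lambda\big).
\end{equation}

It remains to bound $W_k$ from below. As $q\kappa\ge1$, we have $q/(s\sqrt\kappa)\le R^2/D^2$. Lemma~\ref{lem:growth} gives $t_0\le1+\Lambda+\ell^{-1}\ln15\le\Lambda+1+1.4\sqrt\kappa$. Hence
\[
k-\frac{B-1}2\ge T-\Lambda-3-3.9\sqrt\kappa\ge\sqrt\kappa+T_\delta-\Lambda .
\]
In particular $k\ge1$. Since $W_k\ge k-(B-1)/2$, \eqref{eq:final} shows that the gap is at most $\delta$.
\end{IEEEproof}

\end{document}
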